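# Average Causal Effects without a Variance Model: Honest Inference from Two Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

When treatment effects vary, a regression coefficient weights each observation by the variance of its treatment. Existing corrections learn that variance, or the conditional effect, from the covariates. We show that neither is needed when the response is linear in the treatment and the treatment follows a location-scale model. The two residuals of a partially linear regression then determine the average causal effect to within $n^{-1/2+o(1)}$, with honest confidence intervals of the same length. The treatment noise is unknown and may be skewed or discrete, and the variance and the effect may be driven by unobserved variables. We prove that the minimax error is $n^{-1/2}\exp\{\Theta(\log n/\log\log n)\}$, with $(\log\log n)^2$ in the denominator when the variance is bounded. For smooth noise, a regression with two instruments and robust standard errors suffices. For normal noise, the minimax mean squared error is asymptotically $\sqrt{\log n}/n$, including the constant.

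**Key Words:** average causal effect, treatment variance bias, partially linear regression, honest inference, minimax estimation

## 1 Introduction

A common way to estimate a causal effect is to predict the outcome and the treatment from covariates and regress one residual on the other. Even with perfect predictions, the coefficient is not the average effect. Observations whose treatment fluctuates more receive more weight (Angrist, 1998; Aronow and Samii, 2016).

Ratkovic (2019) calls the resulting gap *treatment variance bias*. He argues that removing it requires a model for the variance of the treatment, and he seeks honest inference from $n^{-1/4}$ rates on conditional means. These two positions pull against each other. A conditional variance is a further function to learn, and it may be far less regular than either mean. How well can we estimate the average effect if we learn only the two means?

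We answer this question for location-scale treatments. The average effect can be estimated at nearly the parametric rate, with no model for the variance, the effect heterogeneity, or the noise distribution (Theorem 1). The remaining loss grows more slowly than any power of $n$, and a lower bound matches its order in the exponent (Theorem 2). With smooth noise, the estimator can be an ordinary instrumental variable regression (Theorem 3). With normal noise, we find the exact cost: the variance grows by a factor of $\sqrt{\log n}$ (Theorem 4).

In this model, then, knowing the treatment variance improves the error only by a subpolynomial factor. Some such knowledge is nonetheless needed for root-$n$ inference, which the two means alone cannot deliver.

## 2 Estimation Principles

Our construction rests on three principles. The first is that *instruments choose the weights*. Write $\tau_i$ for the effect on observation $i$ and $\sigma_i$ for the scale of its treatment. Least squares averages $\tau_i$ with weights $\sigma_i^2$. Instrumenting the treatment residual with its own powers produces weights $\sigma_i^z$, for an exponent $z$ that we select. We never need to know $\sigma_i$.

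The second is *extrapolation in the exponent*. Equal weights correspond to $z=0$, where the instruments may have no mean. The weighted effect is, however, a ratio of analytic functions of $z$. We measure it along the complex line $\operatorname{Re}z=2$ and continue it to zero. Analytic continuation usually costs a power of $n$. Here a floor on the treatment variance makes the cost subpolynomial, whatever the noise distribution.

The third is that *the intercept supplies orthogonality*. A power function $Z$ satisfies $\{rZ(r)\}'=zZ(r)$. Because of this identity, errors in the two fitted means move only the intercept of the regression, to first order.

## 3 Overview and Existing Work

We observe an outcome $Y_i$, a treatment $T_i$, and covariates $X_i$. When all heterogeneity is a function of the covariates, the target in Ratkovic (2019) is

$$\theta=\mathbb E\left\{\frac{\operatorname{Cov}(Y,T\mid X)}{\operatorname{Var}(T\mid X)}\right\}.\tag{1}$$

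An interval is *honest* if its coverage holds uniformly over the model (Li, 1989).

### 3.1 Correcting the Weights with a Model

The closest guarantee for (1) is Theorem 3 of Hines, Diaz-Ordaz and Vansteelandt (2024). Besides rates on the two means, it requires the errors in the conditional effect and the conditional variance to have a product of order $o(n^{-1/2})$. If neither function is learned, the bias of their estimator need not vanish. Klyne and Shah (2023) use a location-scale model, as we do, and estimate both the scale function and the noise score. These works allow nonlinear responses, which we do not.

Hirshberg and Wager (2021) and Hazlett and Shinkre (2024) place structure on the outcome regression. Yu (2026) changes the target to an optimally weighted effect. We keep the equally weighted target and drop every rate condition on the variance and the conditional effect.

### 3.2 Using the Treatment Noise

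We treat the fitted means as black boxes, following Balakrishnan, Kennedy and Wasserman (2023). In that framework, Jin, Mackey and Syrgkanis (2025) show how the noise distribution governs robustness to errors in the means. Gu et al. (2026) and Hu and Simchi-Levi (2026) study how best to use such learners. Their partially linear models have a constant effect, so treatment variance bias does not arise.

If the means were known exactly, the residuals would follow a correlated random coefficient model. One could then divide by the treatment residual and trim or smooth near zero, as Graham and Powell (2012) and Sasaki and Ura (2021) do for panel data. Those analyses assume a density and smoothness near zero, and lose a power of $n$. Our Section 5 borrows the idea of a regularized reciprocal, in the Fourier form used for densities by Davis (1975).

Several other tools are also borrowed. Complex powers are standard in multiplicative deconvolution (Belomestny and Goldenshluger, 2020). Gassiat, Le Corff and Lehéricy (2022) cancel an unknown noise distribution by cross-multiplying transforms and then use analyticity. Batenkov, Demanet and Mhaskar (2019) study stable extrapolation of entire functions. Our lower bounds use random functions on fine partitions, as in Robins et al. (2009). To our knowledge, Theorems 1–4 are new.

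## 4 A Location-Scale Model for Causal Effect Estimation

Observation $i$ has potential outcomes $Y_i(t)=m(X_i)+\tau_i\{t-g(X_i)\}+\epsilon_i$, and

$$T_i=g(X_i)+\sigma_i\eta_i,\qquad Y_i=m(X_i)+\tau_i\sigma_i\eta_i+\epsilon_i.\tag{2}$$

Our target is $\theta=\mathbb E(\tau_i)$. It equals (1) when $\sigma_i$ and $\tau_i$ are functions of $X_i$, but we do not require this. Fix $K\ge3$ and $\sigma_+\in(1,\infty]$.

**Assumption 1 (Model)**

1. *Sampling:* the vectors $(X_i,\sigma_i,\tau_i,\eta_i,\epsilon_i)$, $i\le n$, are independent and identically distributed.
2. *Common shape:* $\eta$ is independent of $(X,\sigma,\tau)$, with $\mathbb E\eta=0$, $\mathbb E\eta^2=1$ and $\mathbb E\eta^4\le K$.
3. *Positivity:* $1\le\sigma\le\sigma_+$ and $\mathbb E\sigma^4\le K$.
4. *Bounded effects:* $|\tau|\le K$.
5. *Outcome error:* given $(X,\sigma,\tau,\eta)$, the error $\epsilon$ has mean zero, variance in $[1/K,1]$, and fourth moment at most $K$.

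The floor on $\sigma$ and the ceiling on the error variance equal one by a choice of units. Ratkovic's treatment error is $g_2(X_i)\widetilde v_i+v_i$. It has a common shape when the two components are normal and independent of each other and of $X_i$. In general, common shape is an added restriction, and Section 6 shows that it cannot simply be dropped.

**Assumption 2 (Estimation Error)** *The fits $\widehat g,\widehat m$ come from an independent split, on which we condition. The errors $\widehat g-g$ and $\widehat m-m$ are bounded by $K$ and have $L^2$ norms at most $e_g$ and $e_m$.*

Put
$$\rho_n=n^{-1/2}+e_g(e_g+e_m).$$
We say the *standard rates* hold if $e_m\to0$ and $\rho_n=O(n^{-1/2})$. Errors of order $n^{-1/4}$ suffice, as in Chernozhukov et al. (2018). Our estimators use only the residuals
$$R_i=T_i-\widehat g(X_i),\qquad V_i=Y_i-\widehat m(X_i).$$

### 4.1 Overview of Strategy

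Define the instruments $Z_\pm(r)=|r|^{z-1}\mathbf 1\{\pm r>0\}$, and let $\widehat{\mathbb E}$ denote a sample mean. Regress $V$ on a constant and $R$, with $Z_+(R)$ and $Z_-(R)$ as the only instruments. The slope is $\widehat N(z)/\widehat D(z)$, where

$$\begin{aligned}\widehat N(z)&=\widehat{\mathbb E}(Z_+V)\,\widehat{\mathbb E}Z_--\widehat{\mathbb E}(Z_-V)\,\widehat{\mathbb E}Z_+,\\ \widehat D(z)&=\widehat{\mathbb E}(Z_+R)\,\widehat{\mathbb E}Z_--\widehat{\mathbb E}(Z_-R)\,\widehat{\mathbb E}Z_+.\end{aligned}$$

With true residuals and population means, these equal $Q(z)A(z)$ and $Q(z)B(z)$, where
$$A(z)=\mathbb E(\tau\sigma^z),\qquad B(z)=\mathbb E(\sigma^z).$$
The noise distribution enters only through the common factor $Q$. Least squares targets $A(2)/B(2)$, while $\theta=A(0)/B(0)$.

### 4.2 The Feasible Estimator

The factor $Q$ may vanish at complex $z$, so we avoid dividing by it. Let $\mathcal H$ be the set of distributions for $(\sigma,\tau)$ allowed by Assumption 1. For $H\in\mathcal H$, write $A_H,B_H$ for the corresponding transforms and set

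$$J(H)=\int_{\mathbb R}\big|\widehat NB_H-\widehat DA_H\big|(2+it)\,e^{-|t|}\,dt .$$

This criterion is convex and continuous on the convex, weakly compact set $\mathcal H$. With $\widehat H$ a minimizer, define
$$\widehat\theta=A_{\widehat H}(0),\qquad \mathrm{CI}(\lambda)=\{A_H(0):H\in\mathcal H,\ J(H)\le\lambda\}.$$
The second set is an interval. The point estimate needs no bandwidth and no knowledge of $e_g$ or $e_m$.

Let $d=1$ if $\sigma_+=\infty$ and $d=2$ if $\sigma_+<\infty$.

**Theorem 1 (Honest Inference without a Variance Model)** *There are constants $C,\lambda_0>0$, depending only on $K$ and $\sigma_+$, with the following property. Under Assumptions 1 and 2, for every $n$ and $0<\lambda\le\lambda_0$, with probability at least $1-C\rho_n/\lambda$ the interval $\mathrm{CI}(\lambda)$ contains both $\theta$ and $\widehat\theta$ and has length at most*
$$\lambda\exp\left\{\frac{C\log(1/\lambda)}{(\log\log(1/\lambda))^d}\right\}.$$

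Proof: *See Appendix B.*

Taking $\lambda=C\rho_n/\alpha$, once this is at most $\lambda_0$, gives finite-sample coverage $1-\alpha$ and length $\rho_n^{1-o(1)}$. Under the standard rates we may instead take $\lambda=n^{-1/2}\log n$. Coverage then tends to one uniformly, and the length is at most $n^{-1/2}\exp\{C'\log n/(\log\log n)^d\}$.

### 4.3 Optimality

Our lower bounds hold in a favorable case. Call a distribution *basic* if it satisfies Assumption 1, $X$ is uniform on $[0,1]$, $g=m=0$, $\epsilon$ is an independent standard normal, and $\sigma,\tau$ are functions of $X$. The competing estimator may use these facts and the covariates in any way.

**Theorem 2 (The Rate Is Sharp)** *Let $K$ exceed a sufficiently large absolute constant. There are a fixed symmetric density for $\eta$ and a constant $c>0$ such that, for every sequence of estimators $\widetilde\theta$,*
$$\liminf_{n\to\infty}\ \sup\ \Pr\left[|\widetilde\theta-\theta|>n^{-1/2}\exp\left\{\frac{c\log n}{(\log\log n)^d}\right\}\right]\ge\frac12 .$$
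*The supremum is over basic distributions with this noise density.*

Proof: *See Appendix C.*

Theorems 1 and 2 determine the minimax error under the standard rates, up to the constant in the exponent. Knowing both means and the noise distribution would not improve this worst case.

## 5 Implementation as a Regression

The factor in Theorem 1 is asymptotically small but may be large at practical sample sizes. With smooth noise it can be replaced by a logarithm, and the convex program by a single regression. All limits below are uniform over distributions that satisfy the assumptions with the same constants and rates.

### 5.1 Smooth Treatment Noise

**Assumption 3 (Smooth Noise)** *The characteristic function of $\eta$ satisfies $|\varphi(\omega)|\le Ke^{-|\omega|/K}$, and its density at zero is at least $1/K$.*

For suitable $K$, this covers logistic and Gumbel noise and finite normal mixtures. The researcher need not know which applies. Regress $V$ on a constant and $R$, using as the only instruments

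$$Z_1(R)=\frac{\sin(WR)}{R},\qquad Z_2(R)=\frac{1-\cos(WR)}{R}.$$

Let $\widehat\theta_W$ be the slope and $\widehat s_W$ its HC0 standard error. As $W\to0$, the rescaled instruments become $1$ and $R$, and we recover the usual residual regression. Raising $W$ removes its bias.

**Theorem 3 (Inference from One Regression)** *Suppose Assumptions 1–3 and the standard rates hold. Let $W/\log n\to\infty$, with $W$ bounded by a power of $\log n$. Then*
$$(\widehat\theta_W-\theta)/\widehat s_W\rightsquigarrow\mathcal N(0,1),\qquad \widehat s_W=O_p\big(\sqrt{W/n}\big).$$

Proof: *See Appendix D.*

### 5.2 Normal Treatment Noise

For normal noise, a correction to $Z_2$ attains the optimal constant. Let $r_n=n^{-1/2}(\log n)^{1/4}$.

**Theorem 4 (The Exact Cost of an Unmodeled Variance)** *Let $\eta$ be standard normal and $\sigma_+=\infty$.*

*(a) Suppose Assumptions 1 and 2 and the standard rates hold. Let $\widehat\theta_\psi=\widehat{\mathbb E}\{\psi(R)V\}$, with $\psi$ given by (12), and let $\widehat s$ be the usual standard error of this sample mean. Then*
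$$(\widehat\theta_\psi-\theta)/\widehat s\rightsquigarrow\mathcal N(0,1),\qquad\widehat s\le\{1+o_p(1)\}r_n,\qquad \mathbb E(\widehat\theta_\psi-\theta)^2\le\{1+o(1)\}r_n^2 .$$

*(b) For every sequence of estimators $\widetilde\theta$ and every $x>0$, with suprema over basic distributions,*
$$\liminf_n\,\sup\,\Pr(|\widetilde\theta-\theta|>xr_n)\ge2\Phi(-x),\qquad\liminf_n\,\sup\,r_n^{-2}\,\mathbb E(\widetilde\theta-\theta)^2\ge1 .$$

Proof: *See Appendix E.*

In natural units, let $\sigma_v^2$ be the floor on the treatment variance and $\sigma_\epsilon^2$ the ceiling on the error variance. The minimax mean squared error is then
$$\{1+o(1)\}\ \frac{\sigma_\epsilon^2}{n\sigma_v^2}\ \sqrt{\log n}.$$
The middle factor is the variance of least squares with a constant effect and treatment variance $\sigma_v^2$.

This result limits what can be drawn from Proposition 1 of Ratkovic (2019). If its rate condition is read as a condition on $\mathbb E(Y\mid X)$ and $\mathbb E(T\mid X)$ alone, no estimator is uniformly root-$n$ consistent, even with normal errors.

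### 5.3 Cross-Fitting

The proofs of Theorems 3 and 4 write each estimation error as an average over the true residuals, plus a negligible term. We may therefore rotate a fixed number of splits, holding $W$ or $\psi$ fixed, and average the results. The average has the same expansion over the full sample.

## 6 Problems the Two Residuals Cannot Solve

Neither structural assumption can be discarded, and the results do not extend to binary treatments.

**Proposition 1 (Limits of the Approach)** *Fix $n$ and any estimator of (1). In each setting below, there is a distribution, with all heterogeneity a function of $X$, under which the error exceeds the stated amount with probability at least $1/3$.*

*(a) The response is linear, the means are known, and the treatment error is $g_2(X)\widetilde v+v$ with independent symmetric components. The amount is $1/10$.*

*(b) The treatment noise is normal and the means are known, but the response may be nonlinear. The amount is a positive absolute constant.*

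*(c) The treatment is binary, $m$ is known, and $\widehat g\equiv1/4$ has error $0<e_g\le1/8$. The amount is $e_g/10$.*

Proof: *See Appendix F.*

## 7 Conclusion

Treatment variance bias is usually treated as a reason to fit more functions of the covariates. In a location-scale model, the information needed to remove it is already in the two residuals. This holds even when the variables driving the variance and the effect were never measured, provided they do not shift the means.

Our results are theoretical, and we have not studied finite-sample performance or a data-driven choice of $W$. We also leave open the best rate for each particular non-normal noise distribution.

## A Background and Preliminaries

### A.1 Notation and Standard Facts

Constants $c,C>0$ may change between lines. Write $u=\sigma\eta$, $\delta=g-\widehat g$, $b=m-\widehat m-\tau\delta$ and $\bar e=e_g+e_m$. Then
$$R=u+\delta,\qquad V=b+\tau R+\epsilon,\qquad |b|\le C,\qquad\|b\|_2\le C\bar e .$$
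We use $\mathbb E_*$ for expectation given $(X,\sigma,\tau)$, and $\log^\pm x=\max(\pm\log x,0)$. We rely on two standard facts.

*Poisson inequality.* Let $F$ be bounded and analytic in a strip or half-plane, and continuous on its closure. Then $\log|F(z)|$ is at most the boundary integral of $\log|F|$ against harmonic measure at $z$.

*Local asymptotic minimax theorem* (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that, for each $h\in\mathbb R$, $\log(dP_{n,h}/dP_{n,0})=hS_n-h^2/2+o_p(1)$ with $S_n\rightsquigarrow S\sim\mathcal N(0,1)$ under $P_{n,0}$. Suppose also that $(\theta_{n,h}-\theta_{n,0})/\Delta_n\to h$. Then, for any estimators and any symmetric, lower semicontinuous loss $l\ge0$ that is nondecreasing on $[0,\infty)$,
$$\sup_{\mathcal I\text{ finite}}\liminf_n\max_{h\in\mathcal I}\mathbb E_{n,h}\,l\{(\widetilde\theta-\theta_{n,h})/\Delta_n\}\ge\mathbb E\,l(S).$$

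### A.2 A Submodel for Lower Bounds

Suppose $\eta$ has a density, and let $p_\sigma$ be the density of $\sigma\eta$ at fixed $\sigma$. Take a distribution $\Lambda$ on $[1,\sigma_+]$ with $\int\sigma^4d\Lambda<K$, and a signed measure $\nu$ with $|\nu|\le\Lambda$.

Under $P_\nu$, draw $\sigma\sim\Lambda$ and set $\tau=\pm1$ with probabilities $\{1\pm(d\nu/d\Lambda)(\sigma)\}/2$. Let $g=m=0$, let $\epsilon$ be an independent standard normal, and let $X$ be an independent uniform. Then $\theta=\int d\nu$. Put
$$G=\int p_\sigma\,d\nu,\qquad p=\int p_\sigma\,d\Lambda,\qquad j(r)=\mathbb E\tanh^2\{r(r+\epsilon)\}.$$
Note that $j(r)\le\min(1,2r^2)$, and that $j(r)/r^2\to1$ as $r\to0$.

**Lemma 1 (Information and Transfer)** *(a) For one observation, $dP_\nu/dP_0=1+S$, where*
$$S=\frac{G(T)}{p(T)}\tanh(TY),\qquad I:=\mathbb E_0S^2=\int\frac{G^2j}{p}.$$
*(b) Fix $n$, an estimator, and a lower semicontinuous loss $l\ge0$. The supremum of $\mathbb E\,l(\widetilde\theta-\theta)$ over basic distributions with this noise is at least its value under $P_\nu$.*

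*Proof.* With $\phi$ the standard normal density, $(T,Y)$ has density
$$\tfrac12p(r)\{\phi(y-r)+\phi(y+r)\}+\tfrac12G(r)\{\phi(y-r)-\phi(y+r)\},$$
which gives (a).

For (b), divide $[0,1]$ into $N$ equal cells and give each an independent draw of the type $(\sigma,\tau)$. As $N\to\infty$, the resulting distribution is basic with probability tending to one, and its average effect tends in probability to $\int d\nu$. The $X_i$ occupy distinct cells except with probability at most $n^2/N$. When they do, the data, averaged over the draws, have the same conditional law as under $P_\nu$.

So the law of $\widetilde\theta-\theta$, conditional on drawing a basic distribution, converges weakly to its law under $P_\nu$. The portmanteau theorem finishes the proof. ∎

The argument for (b) applies to any unobserved type, provided the target is the mean of a bounded function of that type.

### A.3 Replacing Fitted Residuals

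**Lemma 2 (Linearization)** *Suppose Assumptions 1 and 2 and the standard rates hold. Suppose the density of $\eta$ is at most $C$, and at least $c$ on a fixed neighborhood of zero. Let $W\to\infty$, and let $\psi=\psi_n$ be nonrandom functions such that:*

- *$\|\psi\|_\infty$ and $\|\psi'\|_\infty$ are bounded by a power of $\log n$;*
- *$\int\psi^2\le CW$, and $\int_{-x}^x\psi^2\ge cW$ eventually for each fixed $x>0$;*
- *$\mathbb E\{u^2\psi(u)^2\}=o(W)$.*

*For a constant $|t|\le K$, put $\xi=\psi(R)(V-tR)$ and $\xi^0=\psi(u)\{(\tau-t)u+\epsilon\}$. Then $\mathbb E(\xi-\xi^0)^2=o(W)$, and*
$$s_n^2:=\operatorname{Var}\xi^0=\mathbb E\{\psi(u)^2\epsilon^2\}+o(W)\asymp W,\qquad \sqrt n(\widehat{\mathbb E}\xi-\mathbb E\xi)/s_n\rightsquigarrow\mathcal N(0,1).$$
*If $\mathbb E\xi=O(1)$, then also $\widehat{\mathbb E}\xi^2/s_n^2\to1$ in probability.*

*Proof.* We have
$$\xi-\xi^0=\psi(R)(m-\widehat m-t\delta)+\{\psi(R)-\psi(u)\}\{(\tau-t)u+\epsilon\}.$$
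The conditional density of $R$ is bounded, so the first term has mean square $O(W\bar e^2)$. The second has mean square at most $C\|\psi'\|_\infty^2\mathbb E\{\delta^2(1+\sigma^2)\}\le C\|\psi'\|_\infty^2e_g$. This tends to zero because $e_g=O(n^{-1/4})$.

Since $\Pr(\sigma^4\le2K)\ge1/2$, the density of $u$ is bounded below near zero. It is also bounded above, which gives the claim about $s_n^2$. The fourth moment of $\xi^0$ is bounded by a power of $\log n$. Lyapunov's theorem therefore applies to $\widehat{\mathbb E}\xi^0$, and Chebyshev's inequality to $\widehat{\mathbb E}(\xi^0)^2$. The mean square bound transfers both conclusions to $\xi$. ∎

## B Proof of Theorem 1

We may assume $e_g\le1/(4\sqrt K)$. Otherwise $\rho_n\ge1/(16K)$, and the claim is empty once $C\ge16K$ and $\lambda_0\le1$.

### B.1 The Common Factor

**Lemma 3 (Orthogonality and Nondegeneracy)** *There is a nonrandom function $Q$ such that, for $\operatorname{Re}z=2$,*
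$$\mathbb E\big(|\widehat N-QA|+|\widehat D-QB|\big)(z)\le C|z|^2\rho_n,\tag{3}$$
*and*
$$\int\log^-|Q(2+it)|\,e^{-2|t|}\,dt\le C.\tag{4}$$

*Proof.* Let $M_\pm(z)=\mathbb E(|\eta|^z\mathbf 1\{\pm\eta>0\})$ and $\mu_\pm(z)=\mathbb EZ_\pm(R)$. Define
$$Q=\mu_-M_++\mu_+M_-.$$

Take $\operatorname{Re}z=2$. Then $|Z_\pm(r)|\le|r|$, so $Z_\pm$, $Z_\pm R$ and $Z_\pm V$ have second moments at most $C$. By Cauchy–Schwarz, replacing sample means by expectations changes $\widehat N$ and $\widehat D$ by at most $Cn^{-1/2}$ in $L^1$.

Each $Z_\pm$ is Lipschitz with constant $|z|$, and $\{rZ_\pm(r)\}'=zZ_\pm(r)$. Hence
$$Z_\pm(R)=Z_\pm(u)+O(|z\delta|),\qquad RZ_\pm(R)=uZ_\pm(u)+z\delta Z_\pm(u)+O(|z\delta|^2).$$
Using $V=b+\tau R+\epsilon$ and the independence of $\eta$,
$$\begin{aligned}\mu_\pm&=M_\pm(z-1)B(z-1)+O(|z|e_g),\\ \mathbb E(Z_\pm V)&=\pm M_\pm(z)A(z)+\beta M_\pm(z-1)+O(|z|^2e_g\bar e).\end{aligned}$$
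Here $\beta=\mathbb E\{(b+z\tau\delta)\sigma^{z-1}\}=O(|z|\bar e)$ is the same for both signs. The first line gives
$$\mu_-M_+(z-1)-\mu_+M_-(z-1)=O(|z|e_g).$$
It follows that $\mu_-\mathbb E(Z_+V)-\mu_+\mathbb E(Z_-V)=QA+O(|z|^2e_g\bar e)$. The same calculation with $b=0$ and $\tau=1$ handles $\widehat D$. This proves (3).

The function $Q$ is continuous and bounded by $C$ on $2\le\operatorname{Re}z\le4$, and analytic inside. Hölder's inequality gives $\mathbb E|\eta|\ge K^{-1/2}$. Since $\mathbb E\eta=0$, the positive and negative parts of $\eta$ each have mean at least $1/(2\sqrt K)$. Those of $R$ then have mean at least $1/(4\sqrt K)$. By Jensen's inequality, $Q(3)\ge c$.

The Poisson inequality for the strip reads
$$\log Q(3)\le\int\frac{\log|Q(2+it)|+\log|Q(4+it)|}{4\cosh(\pi t/2)}\,dt.$$
Because $\log^+|Q|\le C$ and $e^{-2|t|}\le1/\cosh(\pi t/2)$, this implies (4). ∎

### B.2 Extrapolation

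For $H\in\mathcal H$, let $F_H=AB_H-BA_H$. Then $F_H(0)=\theta-A_H(0)$.

**Lemma 4 (Continuation to Zero)** *Let $\lambda$ be sufficiently small and $L=\log(1/\lambda)$. If $\int|QF_H|(2+it)e^{-|t|}dt\le2\lambda$, then*
$$|F_H(0)|\le\lambda\exp\{CL/(\log L)^d\}.$$

*Proof.* Put $f(t)=F_H(2+it)/\lambda$, $q(t)=|Q(2+it)|$ and $a_0=(\log L)/8$. We must bound $f(2i)$. Since $\log^+|f|\le q|f|+\log^-q$, the hypothesis and (4) give
$$\int_{-2a_0}^{2a_0}\log^+|f(t)|\,dt\le2e^{2a_0}+Ce^{4a_0}\le C\sqrt L.\tag{5}$$

*Case $d=1$.* Because $\sigma\ge1$, the function $F_H$ is analytic and bounded by $C$ on $\operatorname{Re}z\le2$. Apply the Poisson inequality in that half-plane. Use (5) for $|t|\le2a_0$ and $\log^+|f|\le L+C$ elsewhere:
$$\log|f(2i)|\le\int\frac{2\log^+|f(t)|}{\pi(4+t^2)}\,dt\le C\sqrt L+CL/a_0.$$

*Case $d=2$.* Now $F_H$ is entire, with $|F_H(z)|\le Ce^{C|z|}$. For $a\in[a_0,2a_0]$, the function
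$$v(\zeta)=\log^+\big|f\{a(\zeta+\zeta^{-1})/2\}\big|$$
is continuous and subharmonic on $1\le|\zeta|\le\sqrt L$. On the outer circle it is at most $L+Ca\sqrt L\le2L$. By the maximum principle, $v(\zeta)$ is at most the exterior Poisson integral of its values on the unit circle, plus $4L\log|\zeta|/\log L$.

Evaluate at $\zeta=ie^s$, where $a\sinh s=2$. For small $\lambda$ we have $1/a\le s\le2/a$, so the Poisson kernel is at most $(e^s+1)/(e^s-1)\le Ca$. Therefore
$$\log^+|f(2i)|\le C\int_{-a}^a\frac{a\log^+|f(t)|}{\sqrt{a^2-t^2}}\,dt+\frac{8L}{a_0\log L}.$$
Average this over $a\in[a_0,2a_0]$. For each $t$, the average of $a\mathbf 1\{a>|t|\}/\sqrt{a^2-t^2}$ is at most $2$. By (5), the result is at most $C\sqrt L+64L/(\log L)^2$. ∎

### B.3 Completing the Proof

For every $H$,
$$\widehat NB_H-\widehat DA_H=QF_H+(\widehat N-QA)B_H-(\widehat D-QB)A_H.$$
The transforms $A_H,B_H$ are uniformly bounded on $\operatorname{Re}z=2$. So (3) and Markov's inequality show that, with probability at least $1-C\rho_n/\lambda$,
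$$\sup_{H\in\mathcal H}\left|J(H)-\int|QF_H|(2+it)e^{-|t|}dt\right|\le\lambda.$$
The true distribution has $F_H=0$, so on this event it has $J(H)\le\lambda$. Hence $\mathrm{CI}(\lambda)$ contains $\theta$ and $\widehat\theta$. Every $H$ with $J(H)\le\lambda$ satisfies the hypothesis of Lemma 4, which bounds the length. ∎

## C Proof of Theorem 2

We choose a noise distribution that hides all but a short segment of exponents. We then choose $\nu$ so that its transform is small on that segment and larger at zero.

### C.1 The Noise

Let $v(x)=\int\exp\{-\cosh(t/4)\}e^{-itx}dt$, a real function, and let $w(x)=\min(e^x,e^{-5x})$. Let $\zeta$ be a sum of two independent variables with densities proportional to $v^2$ and $w$. Its density $q$ satisfies $q\ge cw$, because $w(x-s)\ge e^{-5|s|}w(x)$.

For $|y|\le2$, a contour shift shows that $e^{yx}v(x)$ is the Fourier transform of a function bounded in modulus by $\exp\{-\cosh(t/4)/2\}$. The transform of $e^{2yx}v(x)^2$ is a convolution of two such functions. In that convolution, one argument is at least $|t|/2$ in absolute value. Since $\int e^{yx}w(x)dx\le C$ for $0\le y\le4$, we obtain
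$$\big|\mathbb Ee^{(y+it)\zeta}\big|\le C\exp(-e^{|t|/8}/4),\qquad0\le y\le4.\tag{6}$$
Set $\eta=\pm c_0e^\zeta$, with an independent fair sign and $c_0$ chosen to give unit variance. Its fourth moment is an absolute constant, which we require $K$ to exceed.

Suppose $\int\sigma^4d|\nu|\le1/2$. Form $\Lambda$ from $|\nu|$ by placing the remaining mass, at least $1/2$, at $\sigma=1$. Let $\nu^*$ be the image of $\nu$ under the logarithm, and let $\widetilde\nu(z)=\int\sigma^zd\nu$.

In the variable $x=\log(|r|/c_0)$, the density $p$ becomes a density that is at least $q/2$. Lemma 1(a) and Plancherel's theorem give
$$I\le C\int(\nu^**q)^2(e^x+e^{5x})\,dx\le C\sum_{y\in\{1/2,\,5/2\}}\int\big|\widetilde\nu(y+it)\,\mathbb Ee^{(y+it)\zeta}\big|^2dt.\tag{7}$$

### C.2 The Perturbation

For a large even integer $k$, put $a=32\log k$. Put $h=1/(100a)$ if $d=1$, and $h=(\log\sigma_+)/k$ if $d=2$. In both cases $h\le1/(100a)$ for large $k$.

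Choose the largest even $k$ with $\{7/(ah)\}^k\le\sqrt n$. Then $k\asymp\log n$ if $d=1$, and $k\asymp\log n/\log\log n$ if $d=2$. Thus
$$k/a\asymp\log n/(\log\log n)^d.\tag{8}$$

Let $\mathsf T_k$ be the Chebyshev polynomial and $P(z)=\mathsf T_k\{i(z-3/2)/a\}$, which has real coefficients. Define $\nu$ by
$$\widetilde\nu(z)=\gamma P(z)\left(\frac{e^{hz}-1}{hz}\right)^k,\qquad\gamma=n^{-1/2}e^{-1.3k/a}.$$

To check that this is an admissible measure, write $P(z)=\pm2^{k-1}a^{-k}\prod_l(z-z_l)$, where $|z_l|\le a+2\le1/h$. Each factor $(z-z_l)(e^{hz}-1)/(hz)$ is the Laplace transform of a complex measure on $[0,h]$ with total variation at most $3/h$. Convolving these measures gives $\nu^*$, which is real because its transform is real on the real line. It follows that $\nu$ is supported on $[1,e^{kh}]\subset[1,\sigma_+]$, and
$$\int\sigma^4d|\nu|\le\gamma\{6e^{4h}/(ah)\}^k\le\gamma\sqrt n\le1/2 .$$

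### C.3 Information and Separation

On the two lines in (7), the argument of $\mathsf T_k$ is $s=(-t\pm i)/a$. The last factor of $\widetilde\nu$ is at most $e^{2.5kh}\le e^{0.025k/a}$ in modulus.

If $|t|\le a/2$, the derivative of $\arccos$ is at most $2/\sqrt3$ in modulus on the segment from $-t/a$ to $s$. Hence
$$|\mathsf T_k(s)|\le e^{k|\operatorname{Im}\arccos s|}\le e^{2k/(\sqrt3a)}.$$
If $|t|>a/2$, then $e^{|t|/16}\ge\max(k,8|t|)$ for large $k$. Hence
$$|\mathsf T_k(s)|\le(1+2|s|)^k\le e^{k|t|}\le\exp(e^{|t|/8}/8).$$

Since $2/\sqrt3+0.025<1.2$, equations (6) and (7) give $I\le C\gamma^2e^{2.4k/a}$, so $nI\to0$. The chi-squared divergence of $P_\nu^n$ from $P_0^n$ is $(1+I)^n-1\to0$. Their total variation distance therefore tends to zero.

The two average effects differ by
$$|\widetilde\nu(0)|=\gamma\cosh\{k\operatorname{arcsinh}(3/(2a))\}\ge\tfrac12\gamma e^{1.4k/a}=\tfrac12n^{-1/2}e^{0.1k/a}.$$
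Under one of the two laws, any estimator errs by more than a third of this amount with probability at least $1/2-o(1)$. Equation (8) and Lemma 1(b) complete the proof. ∎

## D Proof of Theorem 3

We have $Z_1(r)+iZ_2(r)=\int_0^We^{i\omega r}d\omega$. Let $c_\varphi=\int_0^\infty\varphi$. By Fourier inversion, its real part is $\pi$ times the density of $\eta$ at zero. Assumption 3 gives
$$\mathbb E_*\{Z_1(R)+iZ_2(R)\}=\int_0^We^{i\omega\delta}\varphi(\sigma\omega)\,d\omega=c_\varphi/\sigma+O(|\delta|+n^{-1}),\tag{9}$$
and $\mathbb E_*e^{iWR}=O(n^{-1})$.

Put $\kappa=\operatorname{Im}c_\varphi/\operatorname{Re}c_\varphi$, which is bounded, and $\psi=Z_2-\kappa Z_1$. Then $r\psi(r)=1-\cos(Wr)-\kappa\sin(Wr)$, and for every value of $\sigma$,
$$\mathbb E_*\psi(R)=O(|\delta|+n^{-1}),\qquad\mathbb E_*\{R\psi(R)\}=1+O(n^{-1}).\tag{10}$$
Write $U=V-\theta R=b+(\tau-\theta)R+\epsilon$. By (10), $\mathbb E(\psi U)=O(\rho_n)=o(\sqrt{W/n})$.

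Lemma 2 applies with $t=\theta$. Indeed, $\eta$ has a bounded Lipschitz density, $r\psi(r)$ is bounded, $\int Z_1^2=\int Z_2^2=\pi W$, and $Z_1$ is even while $Z_2$ is odd.

It remains to account for estimating $\kappa$. Let $\widehat\kappa=\widehat{\mathbb E}Z_2/\widehat{\mathbb E}Z_1$ and $\widehat\psi=Z_2-\widehat\kappa Z_1$. With $\widehat U$ the regression residual, the instrumental variable formulas are
$$\widehat\theta_W-\theta=\frac{\widehat{\mathbb E}(\widehat\psi U)}{\widehat{\mathbb E}(\widehat\psi R)},\qquad\widehat s_W^2=\frac{\widehat{\mathbb E}(\widehat\psi^2\widehat U^2)}{n\{\widehat{\mathbb E}(\widehat\psi R)\}^2}.$$

For $l=1,2$, the variables $Z_l$, $Z_lR$ and $Z_lU$ have second moments $O(W)$. From (9), $\mathbb EZ_1\ge c$ and $\mathbb E(Z_1U)=O(\bar e+n^{-1})$. Therefore
$$\widehat\kappa-\kappa=\widehat{\mathbb E}\psi/\widehat{\mathbb E}Z_1=O_p(e_g+\sqrt{W/n}),\qquad\widehat{\mathbb E}(Z_1U)=O_p(\bar e+\sqrt{W/n}).$$
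Their product is $o_p(\sqrt{W/n})$, and $\widehat{\mathbb E}(\widehat\psi R)=1+o_p(1)$. So
$$\widehat\theta_W-\theta=\widehat{\mathbb E}(\psi U)+o_p(\sqrt{W/n}).$$

The fitted intercept is $\widehat\mu=\widehat{\mathbb E}[Z_1\{U-(\widehat\theta_W-\theta)R\}]/\widehat{\mathbb E}Z_1=o_p(1)$. Finally,
$$\widehat\psi\widehat U-\psi U=-(\widehat\kappa-\kappa)Z_1U-\widehat\mu\widehat\psi-(\widehat\theta_W-\theta)R\widehat\psi$$
has sample mean square $o_p(W)$. Both claims now follow from Lemma 2. ∎

## E Proof of Theorem 4

### E.1 The Optimal Weight

Put $\ell=(\log n)/\pi$ and
$$\Psi(s)=\frac{\cosh(\ell\arccos s)}{\cosh(\pi\ell/2)}.$$
The function $\arccos$ changes sign across $[1,\infty)$ and $\cosh$ is even, so $\Psi$ is analytic for $\operatorname{Re}s>-1$. We have $\Psi(0)=1$. For $\operatorname{Re}s\ge0$ we have $|\operatorname{Re}\arccos s|\le\pi/2$, so $|\Psi(s)|\le1$. For real $s\ge1$, $\arccos s$ is imaginary, so $|\Psi(s)|\le2n^{-1/2}$.

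On the imaginary axis,
$$\Psi(iy)=\cos(\ell\operatorname{arcsinh}y)-i\tanh(\pi\ell/2)\sin(\ell\operatorname{arcsinh}y).$$
Hence $|\Psi(iy)-e^{-i\ell y}|\le\min(2,\,C|y|+\ell|y|^3)$.

The function $\{e^{-\ell s}-\Psi(s)\}/s$ is bounded near zero and is $O(1/|s|)$ in the right half-plane, so it belongs to the Hardy space $H^2$. By the Paley–Wiener theorem, there is a real $h\in L^2(0,\infty)$ with
$$\int_0^\infty e^{-sx}h(x)\,dx=\frac{e^{-\ell s}-\Psi(s)}s,\qquad\|h\|_2^2\le C\ell^{1/3}.\tag{11}$$
The norm bound follows from Plancherel's theorem, splitting the integral at $|y|=\ell^{-1/3}$. Define
$$\begin{aligned}w(x)&=\mathbf 1\{x\le\ell+1\}+h(x-1)\mathbf 1\{1\le x\le\log n\},\\ \psi(r)&=\int_0^\infty\sin(\omega r)\,w(\omega^2/2)\,d\omega.\end{aligned}\tag{12}$$

### E.2 Proof of Part (a)

*Bias.* By (11) and Cauchy–Schwarz, uniformly over $s\ge1$,
$$s\int_0^\infty e^{-sx}w(x)\,dx=1-e^{-s}\Psi(s)-s\int_{\log n}^\infty e^{-sx}h(x-1)\,dx=1+O(n^{-1/2}).$$
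With $s=\sigma^2$, normality gives
$$\mathbb E_*\sin(\omega R)=\sin(\omega\delta)e^{-s\omega^2/2},\qquad\mathbb E_*\{u\sin(\omega R)\}=s\omega\cos(\omega\delta)e^{-s\omega^2/2}.$$
Substituting $x=\omega^2/2$,
$$\begin{aligned}|\mathbb E_*\psi(R)|&\le|\delta|\int e^{-sx}|w|\,dx,\\ |\mathbb E_*\{u\psi(R)\}-1|&\le Cn^{-1/2}+\delta^2\int sxe^{-sx}|w|\,dx.\end{aligned}$$
Both integrals are at most $C(1+\|h\|_2)$. Since $V=m-\widehat m+\tau u+\epsilon$, the bias is $O(\ell^{1/6}\rho_n)=o(r_n)$.

*Variance.* Put $W=\sqrt{2\ell+2}$ and write $\psi(r)=\{1-\cos(Wr)\}/r+\psi_1(r)$. Plancherel's theorem gives $\int\psi_1^2\le\pi\|h\|_2^2=o(W)$, so $\int\psi^2\sim\pi W$. The same asymptotic holds on each fixed interval around zero.

Both $\psi$ and $\psi'$ are bounded by $\int(1+\omega)|w(\omega^2/2)|d\omega$, which is at most a power of $\log n$. The density $p$ of $u$ satisfies $r^2p(r)\le C\,\mathbb E\sigma$, so
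$$\mathbb E\{u^2\psi(u)^2\}\le8+C\int\psi_1^2=o(W).$$
Lemma 2 therefore applies with $t=0$. Because $p\le(2\pi)^{-1/2}$,
$$s_n^2\le\{1+o(1)\}\frac{\pi W}{\sqrt{2\pi}}=\{1+o(1)\}\sqrt{\log n}.$$
Together with the bias bound, this proves all three claims. ∎

### E.3 Proof of Part (b)

Fix $\gamma\in(0,1)$, and now put $\ell=\gamma(\log n)/\pi$ and $W=\sqrt{2\ell}$. Fix a real, even $f\in C_c^\infty(-1,1)$ that equals one near zero and has $\int f'^2\le2/\gamma$. Such a function comes from smoothing $(1-|t|)_+$. Constants in this proof may depend on $\gamma$ and $f$.

Let $F(x)=f(\sqrt{|x|})$, which is smooth, and $\chi(z)=(2\pi)^{-1}\int F(x)e^{ixz}dx$. Then $\chi$ is entire and $|\chi(z)|\le Ce^{|\operatorname{Im}z|}$. On the real line it is a real, even Schwartz function.

*The perturbation.* Define
$$\Xi(\alpha)=\ell\,\chi\{\ell(\alpha-i\pi/2)\}\,e^{-(\alpha-i\pi/2)^2}.$$
On $0\le\operatorname{Im}\alpha\le\pi/2$ we have $\operatorname{Re}\cosh\alpha\ge0$ and $|\Xi(\alpha)|\le C\ell n^{\gamma/2}e^{-(\operatorname{Re}\alpha)^2}$. Moving the contour to $\operatorname{Im}\alpha=\pi/2$ gives, for $x\ge0$,
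$$\int_{\mathbb R}e^{-\ell x\cosh\alpha}\,\Xi(\alpha)\,d\alpha=F_\ell(x):=\int_{\mathbb R}e^{-ix\ell\sinh(z/\ell)}\chi(z)e^{-z^2/\ell^2}dz.\tag{13}$$
The right side is real, so we may replace $\Xi$ by its real part. Let $\nu$ be the image of $\Delta\operatorname{Re}\Xi(\alpha)\,d\alpha$ under $\sigma=\sqrt{\cosh\alpha}$, with $\Delta>0$ chosen below.

We claim that $F_\ell\to F$ in Schwartz space. With $z(y)=\ell\operatorname{arcsinh}(y/\ell)$, the function $F_\ell$ is the Fourier transform of
$$\chi_\ell(y)=\chi\{z(y)\}e^{-z(y)^2/\ell^2}z'(y).$$
This converges to $\chi$ locally uniformly, with all derivatives. Each derivative of $z(y)$ of positive order is bounded uniformly in $\ell\ge1$, and $|y|\le|z|e^{|z|/\ell}$. So for all $k$ and $l$,
$$(1+|y|)^k|\chi_\ell^{(l)}(y)|\le C_{k,l}\exp\{k|z|/\ell-z^2/(2\ell^2)\}\le C'_{k,l}.$$
These uniform bounds and local convergence prove the claim.

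By (13), the Fourier transform of $G=\int p_\sigma d\nu$ is $\Delta F_\ell(\omega^2/W^2)$. Hence
$$G(r)=\Delta W\,G_\ell(Wr),\qquad\int d\nu=\Delta F_\ell(0)\sim\Delta,$$
where $G_\ell$ converges in Schwartz space to the inverse Fourier transform $G_\infty$ of $f$.

*The base distribution.* Let $\Lambda$ place mass $1-\beta$ at $\sigma=1$. Let it distribute mass $\beta$ as $\sqrt{\cosh\alpha}$, where $\alpha$ has density $\frac32e^{-3|\alpha|}$. Choose $0<\beta\le1-\gamma$ small enough that $\int\sigma^4d\Lambda<K$.

The density $p$ is continuous, with $p(0)\ge\gamma/\sqrt{2\pi}$. For $x\ge1$, scales in $[x,2x]$ have mass at least $cx^{-6}$. It follows that $p(r)\ge c(1+|r|)^{-7}$.

*Information.* Dominated convergence and Plancherel's theorem give
$$I=\frac{\Delta^2}W\int G_\ell(x)^2\,\frac{W^2j(x/W)}{p(x/W)}\,dx\sim\frac{\Delta^2}{Wp(0)}\int x^2G_\infty^2\,dx=\frac{\Delta^2\int f'^2}{2\pi Wp(0)}.$$
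Choose $\Delta=\Delta_n$ so that $nI=1$. Then $\Delta_n\asymp r_n$ and
$$\liminf_n\Delta_n^2/r_n^2\ge\gamma^{5/2}.$$

Since $\Delta_n\ell n^{\gamma/2}\to0$, the bound on $\Xi$ shows that $|t\nu|\le\Lambda$ eventually, for each fixed real $t$. So $P_{t\nu}$ is well defined, and its average effect is $t\Delta_nF_\ell(0)$.

Also $\sup|S|\le\sup|G/p|\le C\Delta_nW\to0$. Lindeberg's theorem and a Taylor expansion give, under $P_0$,
$$\sum_i\log(1+tS_i)=t\sum_iS_i-t^2/2+o_p(1),\qquad\sum_iS_i\rightsquigarrow\mathcal N(0,1).$$
Apply the local asymptotic minimax theorem with indicator and squared losses. Transfer the bounds to basic distributions by Lemma 1(b), and let $\gamma\uparrow1$. ∎

## F Proof of Proposition 1

In each case we give two models with unobserved types that have the same observable law. If their targets differ by $\Delta$, any estimator errs by at least $\Delta/2$ with probability at least $1/2$ under one of them. The argument of Lemma 1(b) makes the types functions of $X$, for any smaller threshold and probability.

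*(a)* Let $v$ be zero with probability $1/2$, and otherwise Laplace with characteristic function $(1+\omega^2)^{-1}$. Let $\widetilde v$ be Laplace with characteristic function $(1+\omega^2/2)^{-1}$. Multiplying characteristic functions shows that $v+\widetilde v$ has the first Laplace law.

Take $g=m=0$ and independent normal $\epsilon$. Let $g_2$ be $0$ or $1$ with equal probability, and let $\tau=\pm1$. In the first model, $\tau$ is an independent fair sign. In the second, $\Pr(\tau=1\mid g_2=0)=1$ and $\Pr(\tau=1\mid g_2=1)=1/4$.

In both models, given $T\ne0$, the effect is a fair sign independent of $T$. Given $T=0$, we have $Y=\epsilon$. The observable laws agree, while the targets are $0$ and $1/4$.

*(b)* Let $T=\sigma\eta$, with $\sigma\in\{1,2\}$ equally likely and conditional densities $p_1,p_2$. Let $Y=\pm1$ have mean $\operatorname{sgn}(T)p_2/(p_1+p_2)$ when $\sigma=1$, and $-\operatorname{sgn}(T)p_1/(p_1+p_2)$ when $\sigma=2$, with densities evaluated at $T$.

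Both $Y$ and $T$ have mean zero within each type. Marginally, $Y$ is a fair sign independent of $T$, as in a model with no effect. Yet the target is
$$\frac38\int\frac{|r|\,p_1p_2}{p_1+p_2}\,dr>0.$$

*(c)* Let the type $s$ be a fair sign, and let $T$ be Bernoulli with mean $g=1/4+se_g$. Put $\tau=s/\{16g(1-g)\}$, and let $Y=\pm1$ have mean $\tau(T-g)\in[-1/2,1/2]$. Then $m=0$.

Marginally, $T$ is Bernoulli$(1/4)$ and $\mathbb E(YT)=\mathbb E(s)/16=0$. So $Y$ is again an independent fair sign, as in a model with no effect. The derivative of $1/\{16g(1-g)\}$ is below $-1/4$ on $[1/8,3/8]$, which gives $|\theta|\ge e_g/4$. ∎
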